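# Optimal Rates for Learning From Multi-Dimensional Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dimensional partial label learning (MDPL), each of the $d$ labels of an instance is known only up to a candidate set. Wang *et al.* [2020] proved PAC-learnability when the partial hamming loss of every hypothesis is at least $\gamma$ times its hamming loss. We show that, with $k$ labels and Natarajan dimension $N$ per coordinate, the worst-case sample complexity under this condition is
$$\Theta\Big(\frac{N\ln(k/(\gamma\epsilon))+\ln(1/\delta)}{\gamma\epsilon}\Big)$$
for every $d$. No learner can remove the logarithm. We then consider an arbitrary class and ask for the best guarantee that passes to its subclasses. Under a weaker condition, we determine this guarantee up to absolute constants, and empirical risk minimization (ERM) attains it. Under the original condition, ERM is within a factor $O(\ln 2d)$ of it, and can lose a factor $\Omega(\ln d/\ln\ln d)$.

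## 1 Introduction

A multi-dimensional classifier predicts several attributes of one object, such as the species, age group and habitat of a photographed bird. An annotator can often narrow each attribute down without settling it. Wang *et al.* [2020] named the resulting problem MDPL and proposed to minimize the number of predictions that fall outside their candidate sets.

Their main theorem says that this succeeds in the realizable case if the observable loss is at least $\gamma$ times the true loss throughout the class. The proof treats a one-versus-all model over all $K$ label combinations, built from a class of VC-dimension $\tau$. It gives a sample size of order
$$\frac{\nu\ln(\nu/(\gamma\epsilon))+\ln(1/\delta)}{(\gamma\epsilon)^2},\qquad \nu=\tau K\ln^2(\tau K).\tag{1}$$
(The accuracy $\epsilon/\gamma$ preceding their Eq. (15) should read $\gamma\epsilon$.) No lower bound is given. In supervised learning, majority votes improve on ERM, so one may expect the same here.

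Our contributions are as follows. Theorem 1 gives the worst-case sample complexity up to constants, and shows that no such improvement exists. Theorem 2 gives upper and lower bounds for every class, with arbitrary label spaces and arbitrary dependence between coordinates. For the model behind (1), it gives
$$O\Big(\frac{\tau K\ln(K/(\gamma\epsilon))+\ln(1/\delta)}{\gamma\epsilon}\Big)\tag{2}$$
under a weaker assumption. All our minimax lower bounds cover randomized and improper learners. Two examples show the limits of further strengthening.

## 2 Related Work

### 2.1 Multi-Dimensional Classification

With full supervision, Raman *et al.* [2023] reduce multi-output learnability to that of the coordinates. For one output, optimal sample complexities are due to Hanneke [2016] for two labels and to Pabbaraju [2026] in general. The binary rate has no factor $\ln(1/\epsilon)$. Coupon-collecting constructions force this factor on ERM and on proper learners [Auer and Ortner, 2007; Bousquet *et al.*, 2020], and we adapt that idea so that it applies to all learners.

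Our complexity measure is in the spirit of the local entropy fixed points of Zhivotovskiy and Hanneke [2018]. Bounding moments of the risk through extra test points is a known device; see Campi and Garatti [2008] and Rawal and Zhivotovskiy [2026]. The latter also use dyadic scales of successive conditional probabilities, as our Lemma 3 does for a different purpose.

### 2.2 Partial Label Learning

Cour *et al.* [2011] introduced the ambiguity degree. The closest work is Liu and Dietterich [2014], who studied $d=1$ and also considered a ratio condition. For ambiguity degree $1-\gamma$, their ERM bound is $O((N\ln(Nk/(\gamma\epsilon))+\ln(1/\delta))/(\gamma\epsilon))$. The upper half of Theorem 1 is a modest extension of it. The matching lower bound and Theorem 2 are, to our knowledge, new.

The ratio condition resembles transfer exponent one in Hanneke and Kpotufe [2019], whose lower bounds come from shattered sets and carry no logarithm. Hanneke *et al.* [2026] study label sets all of whose members are correct, so no hidden label has to be recovered there.

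## 3 Learning Framework

Let $\mathcal H$ be a class of maps $h=(h^1,\dots,h^d)$ from $\mathcal X$ to $\mathcal C_1\times\dots\times\mathcal C_d$. An example is $z=(x,s_1,\dots,s_d)$ with $\emptyset\ne s_j\subseteq\mathcal C_j$. It is *blank* if $s_j=\mathcal C_j$ for all $j$. Put
$$v_h(z)=|\{j:h^j(x)\notin s_j\}|.$$
We say that $z$ *refutes* $h$ if $v_h(z)\ge1$. Suprema are assumed measurable, as they are for countable classes.

A *task* for $\mathcal G\subseteq\mathcal H$ consists of a target $h^*\in\mathcal G$ and a distribution $\mathcal D$ of examples that almost surely do not refute $h^*$. The hamming, partial hamming and partial global losses are
$$\mathcal L^H(h)=\frac1d\sum_j\Pr[h^j(x)\ne h^{*j}(x)],\quad \mathcal L^P(h)=\frac{E\,v_h}{d},\quad \mathcal L^{GP}(h)=\Pr[v_h\ge1].$$
ERM returns any hypothesis of $\mathcal G$ that is *consistent*, meaning unrefuted by the sample $Z\sim\mathcal D^n$. For $\ell\in\{P,GP\}$ and $\gamma>0$, an *$(\ell,\gamma)$-task* is one with
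$$\mathcal L^\ell(h)\ge\gamma\mathcal L^H(h)\quad\text{for all }h\in\mathcal G.\tag{3}$$
The case $\ell=P$ is the assumption of Wang *et al.* The case $\ell=GP$ is weaker, since $\mathcal L^{GP}\ge\mathcal L^P$.

Bound (1) depends on $\gamma$ and $\epsilon$ only through their product. Like every bound based on the VC, Natarajan or DS dimension, it also holds for subclasses. We define the best possible guarantee with these two features.

**Definition 1.** The *optimal rate* $\alpha^\ell(n,\delta)$ of $\mathcal H$ is the infimum of all $\alpha$ with the following property. For each $\mathcal G\subseteq\mathcal H$ and $\gamma>0$, some learner using $n$ examples outputs $f$ with $\Pr[\gamma\mathcal L^H(f)>\alpha]\le\delta$ on every $(\ell,\gamma)$-task for $\mathcal G$. The learner may know $\mathcal G$ and $\gamma$, use randomness, and output any function.

The *ERM rate* $\hat\alpha^\ell(n,\delta)$ is defined in the same way, but requires that with probability at least $1-\delta$, all consistent $h\in\mathcal G$ have $\gamma\mathcal L^H(h)\le\alpha$. Thus $\alpha^\ell\le\hat\alpha^\ell$.

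## 4 Learnability of MDPL

Throughout, $c$ and $C$ denote positive absolute constants, and $\|U\|_t=(E|U|^t)^{1/t}$.

### 4.1 Case of Bounded Natarajan Dimension

**Theorem 1.** *Let $d,N\ge1$, $k\ge2$, $\gamma\le1/4$, $\epsilon\le1/64$ and $\delta\le1/32$. Put*
$$n_0=\frac{N\ln(k/(\gamma\epsilon))+\ln(1/\delta)}{\gamma\epsilon}.$$
*Consider classes in which each coordinate has at most $k$ labels and Natarajan dimension at most $N$.*

*(a) For every such class and every $(P,\gamma)$-task, ERM with $n\ge Cn_0$ has $\mathcal L^H\le\epsilon$ with probability at least $1-\delta$.*

*(b) For some such class, every learner with this guarantee on all $(P,\gamma)$-tasks needs $n\ge cn_0$.*

We start with a moment bound. Assign to each $h$ two disjoint sets of examples, $O_h$ and $I_h$. On a sequence $z_1,\dots,z_m$, with repetitions allowed, call $A\subseteq[m]$ *cut* if some $h$ has $z_i\in I_h$ for $i\in A$ and $z_i\in O_h$ for $i\notin A$.

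**Lemma 1.** *Suppose every sequence of length $n+t$ has at most $\Pi$ cut sets of size $t\ge1$. Then $p(Z)=\sup\{\mathcal D(I_h):Z\subseteq O_h\}$ satisfies $\|p\|_t\le\Pi^{1/t}t/n$.*

*Proof.* Draw $t$ more examples. Given $Z$, their positions form a cut set with probability at least $p(Z)^t$. By exchangeability, the unconditional probability is at most $\Pi/\binom{n+t}{t}\le\Pi(t/n)^t$. □

*Proof of Theorem 1(a).* A class with $k$ labels and Natarajan dimension at most $N$ has at most $(emk^2/N)^N$ labelings of $m\ge N$ points [Haussler and Long, 1995]. Put $t=\lceil N\ln(2enk^2/N)+\ln(1/\delta)\rceil$. For large $C$, the inequality $n\ge Cn_0$ gives $e^2t/n\le\gamma\epsilon$, and in particular $t\le n$.

For coordinate $j$, take $I_h=\{z:h^j(x)\notin s_j\}$ and let $O_h$ be its complement. Lemma 1 with $\Pi=e^t$ gives $\|p_j\|_t\le et/n$. Every consistent $h$ has $\mathcal L^P(h)\le\frac1d\sum_jp_j$. By the inequalities of Minkowski and Markov, this average exceeds $e^2t/n$ with probability at most $e^{-t}\le\delta$. Now apply (3). □

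The lower bounds use a standard change of measure.

**Lemma 2.** *Let $\mathcal D_1,\dots,\mathcal D_M$ be distributions on a finite set, each pointwise at most a measure $Q$ of total mass at most $1+\theta$. Let $q_Z$ be a probability vector on $[M]$ computed from $Z$ and independent randomness. Then*
$$\frac1M\sum_aE_{Z\sim\mathcal D_a^n}\,q_Z(a)\le\frac{e^{\theta n}}M.$$

*Proof.* Replace each $\mathcal D_a^n$ by $Q^n$ and sum over $a$. □

*Proof of Theorem 1(b).* We describe one coordinate and copy its labels and candidate sets to all $d$. Put $\eta=32\gamma\epsilon\le1/8$ and
$$M=\max\{2\lfloor1/(4\eta)\rfloor,\,2\lfloor k/2\rfloor\}.$$
Then $M\ge\max\{4,1/(4\eta),k/2\}$, so $M^6\ge k/(\gamma\epsilon)$.

**One block.** A block carries functions $g_a$, $a\in[M]$. They all agree at a *dummy* point. At a *pivot* point, $g_a$ is $1$ or $2$ according to the parity of $a$. The block also has *probe* points, with a measure $\xi$ on examples.

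- If $M=2\lfloor1/(4\eta)\rfloor$, the probes are $1,\dots,M$. Let $g_a(i)=2$ for $i=a$, and $g_a(i)=1$ otherwise. Give each example $(i,\{1\})$ mass $\eta$.
- Otherwise $M\le k$, and there is one probe $y$, with $g_a(y)=a$. Give each example $(y,s)$ with $\emptyset\ne s\subseteq[M]$ mass $4\eta2^{-M}$.

In both cases the block has Natarajan dimension one, and $\xi$ has total mass at most $1/2$. The $\xi$-mass of examples refuting $g_a$ is at most $2\eta$ and does not depend on $a$.

Let $\mathcal D_a$ equal $\xi$ on the probe examples that do not refute $g_a$. It gives mass $16\epsilon$ to the blank pivot example and the rest to the blank dummy example. With target $g_a$, every $b\ne a$ has
$$\mathcal L^P(g_b)=\eta\ge\gamma(2\eta+16\epsilon)\ge\gamma\mathcal L^H(g_b).$$

**The class.** Take $N$ disjoint blocks and all combinations $(a_1,\dots,a_N)$. This class has Natarajan dimension at most $N$. Draw each example from a uniformly chosen block. Condition (3) follows by averaging.

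Choose the $a_i$ independently and uniformly. Fix a block, and reveal the parameters of the others to the learner. Let $T\subseteq[M]$ be the set of consistent values for the fixed block. The likelihood is constant on $T$ and zero elsewhere, so the posterior is uniform on $T$. If $n\le N\ln M/(4\eta)$, then Lemma 2, with $\theta=2\eta/N$ and $q_Z$ uniform on $T$, gives
$$E[1/|T|]\le M^{-1/2}\le1/2.$$

The law of $T$ is invariant under permutations of $[M]$. Hence two independent uniform members of $T$ have different parities with probability
$$E\Big[1-\frac1{|T|}\Big]\frac{M}{2(M-1)}\ge\frac14.$$
If $\pi$ is the fraction of odd members of $T$, any prediction at the pivot therefore errs with probability at least $E\min\{\pi,1-\pi\}\ge E\,\pi(1-\pi)\ge1/8$.

Let $F$ be the fraction of wrong predictions over all pivots and coordinates. Since $EF\ge1/8$, we have $\Pr[F>1/16]\ge1/16>\delta$. Also $\mathcal L^H\ge16\epsilon F$. So the learner fails on some task unless $n>N\ln M/(4\eta)$.

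**Confidence.** Take two targets that differ at a pivot. Give the pivot mass $3\epsilon$, and reveal its label with probability $\gamma$, leaving it blank otherwise. Put the remaining mass on a blank dummy. Both are $(P,\gamma)$-tasks. When nothing is revealed they are indistinguishable, and every output has loss at least $3\epsilon/2$ for one of them. Thus $\delta\ge\frac12(1-3\gamma\epsilon)^n$, which gives $n\ge\ln(1/(2\delta))/(6\gamma\epsilon)$. The two lower bounds together prove Theorem 1. □

### 4.2 General Dependent Case

Coordinatewise dimensions do not see correlations between labels. We therefore count joint patterns of violations. Call a set *$r$-cut* if it is cut for
$$O_h=\{v_h=0\},\qquad I_h=\{v_h\ge r\}.$$

**Definition 2.** Let $\kappa_r=\kappa_r(n)$ be the largest $t\ge0$ such that some sequence of $n+t$ examples has at least $2^{16t}$ different $r$-cut sets of size $t$. Put
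$$\kappa^*=\max_{1\le r\le d}\frac rd\,\kappa_r,\qquad\bar\kappa=\frac1d\sum_{r=1}^d\kappa_r.$$

Since $2^{16t}\le2^{n+t}$, we have $\kappa_r\le n$. Summing $\kappa_r/d\le\kappa^*/r$ gives $\bar\kappa\le(1+\ln d)\kappa^*$. Let $\Delta$ be the largest number of coordinates in which two hypotheses differ at one point, and let $\beta=\Delta/d$.

**Theorem 2.** *Let $\mathcal H$ be any class with at least two members, and let $n\ge\ln(1/\delta)$.*

*(a) If $\delta\le(40\log_2 2d)^{-2}$, then*
$$c\,\frac{\kappa_1+\ln(1/\delta)}n\le\alpha^{GP}\le\hat\alpha^{GP}\le C\,\frac{\kappa_1+\ln(1/\delta)}n.$$

*(b) If $\delta\le1/1600$, then*
$$c\,\frac{\kappa^*+\beta\ln(1/\delta)}n\le\alpha^P\le\hat\alpha^P\le C\,\frac{\bar\kappa+\beta\ln(1/\delta)}n.$$
*In particular, $\hat\alpha^P=O(\ln 2d)\cdot\alpha^P$.*

*The upper bounds in both displays hold for all $\delta\le1/2$.*

We prove the upper bounds first. Put $q=\lceil\ln(1/\delta)\rceil$, and let $p_r$ be the supremum of $\mathcal D(v_h\ge r)$ over consistent $h\in\mathcal H$. Lemma 1 with $t=\kappa_r+q$ and $\Pi=2^{16t}$ gives
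$$\|p_r\|_q\le\|p_r\|_t\le2^{16}(\kappa_r+q)/n.$$
Almost surely $v_h\le\Delta$, because a coordinate that agrees with the target is not violated. So every consistent $h$ satisfies
$$\mathcal L^{GP}(h)\le p_1,\qquad\mathcal L^P(h)\le\frac1d\sum_{r=1}^{\Delta}p_r.$$
Minkowski's inequality, the bound $\Pr[U>e\|U\|_q]\le e^{-q}$, and (3) give both upper bounds.

The lower bounds face two obstacles. Cut sets may overlap almost completely, whereas (3) needs each wrong hypothesis to be refuted often. Also, hamming distances between hypotheses may spread over many scales. The next lemma removes the first obstacle by reweighting the examples. Write $w(A)=\sum_{i\in A}w_i$.

**Lemma 3.** *Let $\mathcal A$ consist of $2^{16t}$ subsets of $[m]$ of size $t\ge1$. There are weights $w_i\ge0$ and a subfamily $\mathcal B$ of size $9^t$ such that, for all distinct $A,B\in\mathcal B$,*
$$w(A)\le16t,\qquad w(B\setminus A)\ge3t,\qquad w([m])\le\min\{32m,\,16t\,9^t\}.$$

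*Proof.* List each $A\in\mathcal A$ as $a_1<\dots<a_t$. Under the uniform law on $\mathcal A$, let $\pi_j(A)$ be the conditional probability of $a_j$ given $a_1,\dots,a_{j-1}$. Put $b_j(A)=\lfloor\log_2(1/\pi_j(A))\rfloor$. Since $\prod_j\pi_j(A)=2^{-16t}$,
$$15t<\sum_jb_j(A)\le16t.$$
Say that $w$ *matches* $A$ if $w_{a_j}=b_j(A)$ for all $j$.

Draw the weights independently with $\Pr[w_i=b]=\frac1{17}(\frac{16}{17})^b$ for $b=0,1,\dots$, so that each has mean $16$. Each $A$ is matched with probability at least $17^{-t}(16/17)^{16t}\ge(17e)^{-t}$. Given this event, $w([m])$ has mean at most $16m$, so it is at most $32m$ with probability at least $1/2$. Hence some $w$ with $w([m])\le32m$ matches at least
$$\tfrac12\big(2^{16}/(17e)\big)^t\ge576^t$$
sets. Fix this $w$.

For a matched set $A_0$, we count the matched $A$ with $w(A\cap A_0)\ge12t$. There are at most $4^t$ ways to specify $A\cap A_0$ and the positions it occupies in $A$. Such a choice prescribes a value $e_j$ at each of these positions $j$. For a matched $A$, the event
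$$a_j=e_j\quad\text{and}\quad\pi_j(A)\le2^{-w_{e_j}}$$
must then hold. This event is determined by $a_1,\dots,a_j$. Given any $a_1,\dots,a_{j-1}$, its probability under the uniform law on $\mathcal A$ is at most $2^{-w_{e_j}}$. So all these events hold with probability at most $2^{-12t}$, and the count is at most $2^{16t}4^t2^{-12t}=64^t$.

Greedily select a matched set and discard the sets just counted, which include the set itself. This can be repeated $9^t$ times. Two selected sets satisfy $w(B\setminus A)>15t-12t$. Finally, set all weights outside the selected sets to zero. □

For the second obstacle we use a theorem of Mendel and Naor [2007, Theorem 1.1, with parameter $1/2$]:

> Every $M$-point metric space $(V,\rho)$ has a subset of size at least $\sqrt M$ that carries an ultrametric $u$ with $\rho\le u\le256\rho$.

**Lemma 4.** *Let $t=\kappa_r\ge1$, and suppose that $\sqrt\delta\,(16t+\log_2(\Delta/r))\le17t/40$. Then*
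$$\alpha^{GP}\ge2^{-18}\,\frac tn,\qquad\alpha^P\ge2^{-18}\,\frac{rt}{dn}.$$

*Proof.* **The tasks.** Take examples $z_1,\dots,z_m$ witnessing $\kappa_r$, where $m=n+t\le2n$, and let $x_i$ be the instance of $z_i$. Apply Lemma 3 to $2^{16t}$ of the $r$-cut sets of size $t$. For $A\in\mathcal B$, let $h_A$ cut $A$. Put $W=w([m])$, $\mu_i=w_i/W$ and $\lambda=1/(128n)$, so that $\lambda W\le1/2$.

The distribution $\mathcal D_A$ gives mass $\lambda w_i$ to $z_i$ for each $i\notin A$. Its remaining mass, $1-\lambda W+\lambda w(A)$, goes to the blank examples at the $x_i$, in proportions $\mu_i$. Masses of coinciding examples are added. This is a task with target $h_A$.

Keeping every $z_i$ and raising the blank mass to $1-\lambda W+16\lambda t$ gives one measure that dominates all the $\mathcal D_A$. So Lemma 2 applies with $\theta n=16\lambda tn=t/8$.

For arbitrary predictors, define
$$\rho(f,g)=\frac1d\sum_i\mu_i\,|\{j:f^j(x_i)\ne g^j(x_i)\}|.$$
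Under $\mathcal D_A$, index $i$ has total mass between $\mu_i/2$ and $2\mu_i$. Therefore
$$\tfrac12\rho(f,h_A)\le\mathcal L^H(f)\le2\rho(f,h_A).\tag{4}$$
Put $\sigma=3\lambda t$ if $\ell=GP$, and $\sigma=3\lambda tr/d$ if $\ell=P$. For $B\ne A$, the indices in $B\setminus A$ show that, under $\mathcal D_A$,
$$\mathcal L^\ell(h_B)\ge\sigma,\qquad\frac{r}{6\cdot9^td}\le\rho(h_A,h_B)\le\frac\Delta d.\tag{5}$$
Suppose for contradiction that $\alpha^\ell<\sigma/4096$.

**A tree of subclasses.** The Mendel–Naor theorem gives $\mathcal U\subseteq\mathcal B$ with $M=|\mathcal U|\ge3^t$, and an ultrametric on $\mathcal U$. Round its positive values up to powers of two. The result is an ultrametric $u$ with $\rho\le u\le512\rho$. By (5), the number of its positive values is
$$L\le1+\log_2(512\cdot6\cdot9^t\Delta/r)\le16t+\log_2(\Delta/r).$$

Build a tree with root $\mathcal U$ and singleton leaves. A node $V$ of $u$-diameter $u_V>0$ has as children the classes of the equivalence relation $u<u_V$. Every path has at most $L$ internal nodes. Members of different children of $V$ are at $\rho$-distance at least $u_V/512$.

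Let $\gamma_V=\sigma/(2u_V)$. By (4) and (5), each $\mathcal D_A$ with $A\in V$ is an $(\ell,\gamma_V)$-task for $\{h_B:B\in V\}$. By our supposition and (4), a learner for this subclass returns $f$ with $\rho(f,h_A)<u_V/1024$, with probability at least $1-\delta$. In that event, the member of $V$ nearest to $f$ lies in the same child as $A$. So each node has a rule that, for every $A\in V$, names the child containing $A$ with probability at least $1-\delta$.

**Combining the rules.** Run all the rules on one sample $Z$, and walk down from the root. At each node, follow its rule with probability $1-\delta$. Otherwise choose a child with probability proportional to its size. Let $q_Z(A)$ be the probability that the walk ends at $A$, given the outputs of the rules.

Consider a step $V\to V'$ on the path to $A$. Its probability is at least $1-\delta$ if the rule is correct, and is always at least $\delta|V'|/|V|$. The terms $\ln(|V|/|V'|)$ along the path sum to $\ln M$. By linearity of expectation, under $\mathcal D_A^n$,
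$$E[-\ln q_Z(A)]\le L\Big(\ln\frac1{1-\delta}+\delta\ln\frac1\delta\Big)+\delta\ln M\le2\sqrt\delta\,L+\delta\ln M.$$
The last step uses $\ln\frac1{1-\delta}\le2\delta$ and $\ln\frac1\delta\le2(\delta^{-1/2}-1)$.

By Jensen's inequality and Lemma 2, the average of the left side over $A\in\mathcal U$ is at least $\ln M-t/8$. Hence
$$(1-\delta)\,t\ln3\le t/8+2\sqrt\delta\,L\le0.975\,t.$$
But (5) comes from two hypotheses that differ in at least $r$ coordinates, so $r\le\Delta$. The assumption of the lemma then forces $\delta<0.001$, and the left side exceeds $1.09t$. This contradiction gives $\alpha^\ell\ge\sigma/4096$, which implies both claims. □

It remains to obtain the confidence terms. Let $\mathcal G$ consist of two hypotheses that differ in $\Delta$ coordinates at a point $x$. Always present $x$. Reveal all its labels with probability $p=\ln(1/(4\delta))/(2n)\le1/2$, and leave it blank otherwise. Condition (3) holds with $\gamma=p$ for $\ell=P$, and with $\gamma=p/\beta$ for $\ell=GP$.

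The whole sample is blank with probability at least $e^{-2pn}=4\delta$. So for one of the two targets, the learner has $\mathcal L^H\ge\beta/2$ with probability at least $2\delta$. This gives
$$\alpha^{GP}\ge c\ln(1/\delta)/n,\qquad\alpha^P\ge c\beta\ln(1/\delta)/n.\tag{6}$$

For part (a), take $r=1$ and $t=\kappa_1$. If $t=0$, then (6) suffices. Otherwise Lemma 4 applies, since $16t+\log_2\Delta\le17t\log_2 2d$, and we combine it with (6).

For part (b), take $r$ attaining $\kappa^*$, and let $t=\kappa_r$. If $t\ge\max\{1,\log_2(\Delta/r)\}$, then Lemma 4 applies and we combine it with (6). Otherwise $\kappa^*=rt/d\le\beta$, and (6) suffices. This proves Theorem 2. □

### 4.3 Further Discussion

**The class powerset model.** The model of Wang *et al.* has at most $(2en/\tau)^{\tau K}$ labelings of $2n\ge\tau$ points, by Sauer's lemma. Hence $16\kappa_1\le\tau K\log_2(2en/\tau)$, and Theorem 2(a) gives (2) for $\gamma\epsilon\le1/2$. Only the $GP$ form of (3) is needed.

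**Relation to supervised learning.** Theorem 1(b) already applies with $d=1$, $k=2$ and $\gamma=1/4$. There every learner needs $\Omega(N\ln(1/\epsilon)/\epsilon)$ examples at constant confidence, whereas $O(N/\epsilon)$ fully labeled examples suffice. Condition (3) constrains only members of the class, so it gives no control over their majority votes.

**Scope.** Theorem 1(b) holds at every $\gamma\le1/4$, for a worst-case class. The lower bounds of Theorem 2 hold for every class, at some subclass and some $\gamma$. Under the original condition, Theorem 2(b) determines the optimal rate only up to the factor $1+\ln d$.

## 5 Examples

### 5.1 ERM Can Lose Almost a Logarithm of the Dimension

Label correlations can help a careful learner more than they help ERM with arbitrary tie-breaking.

**Proposition 1.** *Let $R\ge2$ be an integer, $d=64R^R$, $n=2R^R$ and $\delta<1/8$. Some class with binary labels has*
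$$\hat\alpha^P\ge\frac{R}{128n},\qquad\alpha^P\le\frac{240}{\delta n}.$$
*For fixed $\delta$, the ratio of the two rates is $\Omega(\ln d/\ln\ln d)$.*

*Proof.* Let $\mathcal X=\prod_{i=1}^R\{0,\dots,R^i\}$. A hypothesis $h_\phi$ is indexed by maps $\phi_i:\{0,\dots,R^i\}\to\{0,1\}$ with $\phi_i(0)=0$, for $1\le i\le R$. Its coordinates form blocks.

- Block $0$ has $d/2$ coordinates and holds a codeword for $\phi$, independent of $x$.
- Block $i\ge1$ has $dR^{-i}/2$ coordinates, all equal to $\phi_i(x_i)$.
- Any remaining coordinates are zero.

Choose the code with relative distance at least $1/4$. Greedy packing and Hoeffding's inequality supply $e^{d/16}\ge2^{2R^R}$ codewords, which is enough. Every hypothesis other than the target then has $\mathcal L^H\ge1/8$.

**ERM.** Take the target $\phi=0$. Let each $x_i$ take each nonzero value with probability $1/n$. Leave block $0$ blank and reveal all other labels. Then $\mathcal L^P(h_\phi)=RF(\phi)/(2n)$, where
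$$F(\phi)=\frac1R\sum_i\frac{|\phi_i^{-1}(1)|}{R^i}\in[0,1].$$
The subclass consisting of the target and all $h_\phi$ with $F(\phi)\ge1/8$ satisfies (3) with $\gamma=R/(16n)$.

The indicators of the unseen nonzero values define a consistent $h_\phi$ with $EF=(1-1/n)^n\ge1/4$. With probability at least $1/8$ it has $F\ge1/8$, and then $\gamma\mathcal L^H\ge R/(128n)$.

**A better learner.** Fix any subclass $\mathcal G$ and any $(P,\gamma)$-task for it. Put $a=3/\delta$ and $m=n/2$. If $\gamma\le80a/n$, every output meets the claimed bound. Otherwise every $h\in\mathcal G\setminus\{h^*\}$ has $\mathcal L^P(h)>5a/m$. Write $\mathcal L^P=\sum_{i=0}^R\mathcal L_i$ according to the blocks.

Let $\mathcal G_R$ consist of the members of $\mathcal G$ consistent with the first $m$ examples. We claim that, except with probability $2/a$,
$$\mathcal L_i(h)\le a/m\quad\text{for all }h\in\mathcal G_R\text{ and all }i.\tag{7}$$
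A coordinate of block $0$ that is revealed with probability $p$ can be wrong only if it was never revealed. Since $p(1-p)^m\le1/m$, we get $E\sup_{\mathcal G_R}\mathcal L_0\le1/m$, and Markov's inequality handles $i=0$. For $i\ge1$, a map $\phi_i$ with $\mathcal L_i>a/m$ survives with probability at most $e^{-2aR^i}$. A union bound costs $\sum_i2^{R^i}e^{-2aR^i}\le1/a$, which proves (7).

Split the other $m$ examples into $R$ equal batches. For $j=R,\dots,1$, delete from $\mathcal G_j$ the hypotheses refuted by batch $j$. Form $\mathcal G_{j-1}$ by keeping one survivor for each prefix $(\phi_1,\dots,\phi_{j-1})$ that occurs. Then $|\mathcal G_j|\le2^{2R^j}$, and $\mathcal G_j$ is independent of batch $j$.

Assume (7), and let $h\in\mathcal G_j\setminus\{h^*\}$ share the target's prefix of length $j-1$. Then $\sum_{i>j}\mathcal L_i(h)>3a/m$. The blocks beyond $j$ make up at most a fraction $R^{-j-1}$ of the coordinates. So each example refutes $h$ with probability at least $3aR^{j+1}/m$, and $h$ survives batch $j$ with probability at most $e^{-3aR^j}$.

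A union bound costs $\sum_j2^{2R^j}e^{-3aR^j}\le1/a$. Outside these events the target is kept in every round, and $\mathcal G_0=\{h^*\}$. The total failure probability is at most $3/a=\delta$. □

### 5.2 Subclasses Cannot Be Omitted

No parameter that is monotone under inclusion can describe the rate of a single class uniformly in $d$. Our example is a binary encoding of a class of Daniely *et al.* [2015]. Asilis *et al.* [2025] found a related failure of monotonicity for proper learning.

**Proposition 2.** *Let $\delta\le1/1600$, and let $n\ge\max\{2^{16},\ln(1/\delta)\}$ be even. Some class $\mathcal H$ with binary labels has $\alpha^P\ge c$, although one learner achieves*
$$\gamma\mathcal L^H=O\big((\ln\ln n+\ln(1/\delta))/n\big)$$
*with probability at least $1-\delta$ on all $(P,\gamma)$-tasks for $\mathcal H$ itself.*

*Proof.* Let $\mathcal X=[2n]$, and index the coordinates by all maps $\psi:2^{\mathcal X}\to\{0,1\}$. For $A\subseteq\mathcal X$, put $h_A^\psi(x)=\psi(A)\,\mathbb I(x\in A)$.

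Take $t=\lfloor n/2^{16}\rfloor$ and $n+t$ distinct points, with all candidate sets equal to $\{0\}$. All $\binom{n+t}t\ge2^{16t}$ sets of size $t$ are $(d/2)$-cut. Thus $\kappa^*\ge t/2$, and Theorem 2(b) gives $\alpha^P\ge c$.

Call an example *informative* if at least a fraction $1/n$ of its candidate sets equal $\{1\}$. Any $l$ different hypotheses are simultaneously $1$ on at most a fraction $2^{-l}$ of the coordinates. So an informative example leaves at most $\log_2n$ hypotheses unrefuted.

If the first half of the sample contains an informative example, take the list left by the first one, and return a member consistent with the second half. Its partial hamming loss exceeds $\frac2n\ln(2\log_2(n)/\delta)$ with probability at most $\delta/2$.

Otherwise return $h_\emptyset$. It has $\mathcal L^P\le1/n+p$, where $p$ is the probability of an informative example. If $p>\frac2n\ln(2/\delta)$, this case occurs with probability at most $\delta/2$. The output always lies in $\mathcal H$, so (3) completes the proof. □

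## 6 Conclusion

We determined the worst-case sample complexity of MDPL under the condition of Wang *et al.* It does not depend on the number of coordinates, and its logarithmic factor is necessary for every learner. Among guarantees that pass to subclasses, ERM is optimal for every class under the partial global condition. Under the partial hamming condition it is optimal up to $O(\ln 2d)$, and this factor is tight up to $\ln\ln d$. A formula for $\alpha^P$ up to absolute constants remains open.
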